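# Spectral Clustering in log log n Block Multiplications – Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-free algorithms for spectral clustering use the similarity matrix only by multiplying it with blocks of vectors, and each multiplication has to wait for the previous one. Boutsidis, Gittens and Kambadur bounded the number of these rounds for the power method. Their bound is logarithmic in the number $n$ of points under a constant eigengap, and polynomial for elongated clusters. We determine how many rounds the problem itself requires. For polynomially conditioned graphs and a budget of $q\ge\operatorname{polylog}n$ vectors, the answer is $\Theta(1+\log\log_q n)$. The algorithm recovers a $(1\pm\varepsilon)$ spectral approximation of the whole Laplacian, so the same products serve every number of clusters. The lower bound holds for arbitrary adaptive algorithms, even for two clusters separated by a large eigenvalue ratio. We also show that one round suffices if we may multiply by the entrywise square root of the similarity matrix. For a Gaussian kernel, this is the same kernel at twice the bandwidth.

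## 1 Introduction

Picture $n$ points spread along two concentric rings, each point similar only to its immediate neighbors. Spectral clustering [SM00, NJW01] separates the rings by running $k$-means on the bottom eigenvectors of the normalized Laplacian. The instance is as clear as one could wish: the second eigenvalue is essentially zero and the third is far larger. Still, the third eigenvalue is only of order $n^{-2}$, so iterative eigensolvers converge slowly.

These solvers access the similarity matrix $W$ through products $WS$ with thin matrices $S$. The columns of one product can be processed in parallel, while successive products cannot. Boutsidis, Gittens and Kambadur [BGK15] asked how few successive products give a near-optimal clustering, and proved a bound for the power method. On the rings their bound is at least of order $n^2\log n$. Later work added guarantees on misclassified vertices [KM16], narrowed the block [Mac23], and improved the dependence on the gap by a square root [MM15]. For general matrices, Krylov methods are essentially optimal [SER18, BN23].

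Laplacians are special. Jambulapati et al. [JLM+23] recover a spectral approximation of a Laplacian from polylogarithmically many products, spread over polylogarithmically many rounds. To our knowledge, that is the best previous bound on the rounds, and no superconstant lower bound was known.

**Contributions.** We show that $O(\log\log n)$ products with blocks of polylogarithmic width determine the Laplacian up to a factor $1\pm\varepsilon$ (Theorem 4). They therefore give a near-optimal spectral clustering (Theorem 5). We prove that $\Omega(\log\log n)$ rounds are necessary, even if only the clustering is wanted (Theorem 6). The two bounds also match, up to a constant factor, for every larger budget of vectors (Corollary 7).

## 2 Background

### 2.1 Spectral clustering

Let $W\in\mathbb R^{n\times n}$ be symmetric and nonnegative, with zero diagonal. The standard example is the Gaussian similarity $W_{uv}=e^{-\|x_u-x_v\|^2/\sigma}$ for $u\ne v$. Let $D$ be the diagonal matrix of degrees $d_u=\sum_vW_{uv}$, and put
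$$L=D-W,\qquad \tilde L=D^{-1/2}LD^{-1/2}.$$
We list the eigenvalues of $\tilde L$ in increasing order, $0=\lambda_1\le\dots\le\lambda_n$. The exact algorithm has two steps.

1. Let $Y\in\mathbb R^{n\times k}$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$.
2. Cluster the rows of $Y$ by $k$-means.

The power method replaces $Y$ with an orthonormal basis for the range of $(I-\tilde L)^{2p+1}S$, where $S$ is Gaussian. The analysis in [BGK15] takes $p$ of order $\log(n/\varepsilon)/\log\gamma_k$. Here $\gamma_k$ is the ratio of the $k$th and $(k+1)$st singular values of $I-\tilde L$. We consider all algorithms with this kind of access.

**Definition 1 (Rounds and columns).** In one *round*, an algorithm chooses a real matrix $S$ with $n$ rows and receives $WS$. The choice may depend on random bits and on earlier answers. The number of *columns* is the total width of all the matrices $S$.

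Weights are arbitrary nonnegative reals, and arithmetic is exact.

**Definition 2 (Spectral approximation).** An $(\varepsilon,\mu)$-*approximation* of $L$ is a graph Laplacian $H$ such that, for all $x$,
$$|x^T(H-L)x|\le\varepsilon\,(x^TLx+\mu\|x\|^2).$$

### 2.2 Connection to $k$-means

A partition into $k$ nonempty clusters is encoded by the matrix $X\in\mathbb R^{n\times k}$ whose columns are the cluster indicator vectors, scaled to unit length.

**Definition 3 ($k$-means).** Put $\operatorname{cost}_Y(X)=\|Y-XX^TY\|_F^2$ and $F_{\rm opt}=\min_X\operatorname{cost}_Y(X)$. A partition is $\gamma$-*approximate* for $Y$ if its cost is at most $\gamma F_{\rm opt}$.

Both $X$ and $Y$ have orthonormal columns, so
$$\operatorname{cost}_Y(X)=k-\|X^TY\|_F^2=\|(I-YY^T)X\|_F^2=\tfrac12\|XX^T-YY^T\|_F^2. \tag{1}$$
As in [BGK15], we judge a clustering by its cost on the exact eigenvectors.

### 2.3 Connection to graph sketching

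A product $WS$ is a restricted linear sketch of the graph. General linear sketches give cut sparsifiers [AGM12] and spectral sparsifiers [KLM+14] of unweighted graphs in one round. These constructions subsample individual edges. A thin product cannot do that, because all rows of $W$ meet the same $S$.

The closest work on weighted graphs is by Chen, Khanna and Li [CKL22]. They study one round of measurements, each a linear combination of the weights at one vertex. For spectral sparsification, they show that $\tilde O(n^{6/5})$ measurements suffice and that $n^{21/20-o(1)}$ are needed.

Graph problems in the matrix-vector model appear in [SWYZ19, AL21]. With cut-type queries, a spanning forest can be found in one round [ACK20]. For polynomially bounded integer weights, a cut sparsifier can be found with $O(r)$ rounds and $\tilde O(rn^{1+O(1/r)})$ cut queries [KK25].

We borrow several ideas from this literature. Finding an edge as a heavy hitter of a vector of potential differences comes from [KLM+14]. Gradually removing a multiple of the identity comes from [LMP13, KLM+14]. Vertex sampling is used for weighted sparsification in [CKL22], and hiding a light edge behind a long chain of heavy, noisy blocks is their idea. Other sources are credited where they are used.

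## 3 Main result

Throughout, $0<\varepsilon,\delta\le\frac12$ and $\kappa\ge2$. We write $\mathrm{pl}$ for a quantity bounded by a fixed polynomial in $\varepsilon^{-1}\log(n\kappa/\delta)$. The polynomial may change between occurrences.

The first theorem recovers the graph and assumes nothing about clusters.

**Theorem 4.** [See Section 4.1 for the proof.] *Suppose we are given $\mu>0$ and $\kappa$ with $L\preceq\kappa\mu I$. With probability at least $1-\delta$, an $(\varepsilon,\mu)$-approximation of $L$ can be computed from either of the following.*

*(a) For any $r\ge1$: at most $r$ rounds of products with $W$, using $(n\kappa)^{8/2^r}\,\mathrm{pl}$ columns. In particular, $\lceil\log_2\log_2(n\kappa)\rceil$ rounds and $\mathrm{pl}$ columns suffice.*

*(b) One round of products with the matrix $(\sqrt{W_{uv}})_{u,v}$, using $\mathrm{pl}$ columns.*

*The remaining computation is polynomial in $n$ and the number of columns.*

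Running the exact algorithm on the recovered graph gives the clustering guarantee.

**Theorem 5.** [See Section 4.2.] *Suppose the degrees lie in a known interval $[d_-,d_+]$ with $d_->0$, and that*
$$\lambda_{k+1}\ge(1+g)\lambda_k,\qquad\lambda_{k+1}\ge\lambda_*$$
*for known $g,\lambda_*\in(0,1]$. Put $\kappa=2d_+/(\lambda_*d_-)$. Use either option of Theorem 4, with $\varepsilon g$ in place of $\varepsilon$ in the column bound. With probability at least $1-\delta$, we obtain $\tilde Y\in\mathbb R^{n\times k}$ with orthonormal columns such that*
$$\|YY^T-\tilde Y\tilde Y^T\|_2\le\varepsilon.$$
*In that event, every partition $X$ that is $\gamma$-approximate for $\tilde Y$ satisfies*
$$\sqrt{\operatorname{cost}_Y(X)}\le\sqrt\gamma\,\big(\sqrt{F_{\rm opt}}+2\varepsilon\sqrt k\big).$$

Replacing $\varepsilon$ by $\varepsilon/\sqrt k$ gives the inequality derived in [BGK15], with no extra rounds. The next theorem shows that the number of rounds has the right order.

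**Theorem 6.** [See Section 4.3.] *There is an absolute constant $C$ with the following property. Let $r\ge1$ and $q,\Gamma\ge2$ be integers, let $k=2$, and let $n\ge(q\Gamma)^{C^r}$ be divisible by $4$. There is a distribution on connected $n$-vertex graphs, each with degrees in $[1,n]$ and*
$$\lambda_3\ge\Gamma\lambda_2,\qquad\lambda_3\ge n^{-3},\qquad F_{\rm opt}\le1/\Gamma,$$
*on which every randomized algorithm with $r$ rounds and $q$ columns returns, with probability at least $0.4$, a partition of cost greater than $1/5$.*

**Corollary 7.** *Consider graphs with degrees in $[1,n]$ and $\lambda_{k+1}\ge\max(2\lambda_k,n^{-3})$, where $n$ is a large multiple of $4$. The task is to find, with probability $2/3$, a partition of cost at most $F_{\rm opt}+k/20$. Allow $q$ columns, where $\log^{C'}n\le q\le n$ and $C'$ is a large absolute constant. Then*
$$\Theta(1+\log\log_qn)$$
*rounds are sufficient for every $k$, and necessary already for $k=2$.*

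*Proof.* For the upper bound, use Theorem 5 with a small constant $\varepsilon$, exact $k$-means, and $r=\log_2\log_qn+O(1)$. For the lower bound, Theorem 6 with $\Gamma=10$ forces $C^r>\log n/\log(10q)$. The same theorem with $r=1$ and $q=2$ rules out zero rounds. ∎

### 3.1 Discussion

#### 3.1.1 Dependence on the gap

The number of rounds does not depend on $k$, $g$ or $\varepsilon$, and its dependence on $1/\lambda_*$ is doubly logarithmic. The relative gap $g$ is needed only to make the subspace $Y$ stable.

If the graph is connected and $\mu$ is at most the least nonzero eigenvalue of $L$, Theorem 4 gives $(1-2\varepsilon)L\preceq H\preceq(1+2\varepsilon)L$. The normalized cut of every partition is then preserved up to a factor $1+O(\varepsilon)$, with no gap assumption.

#### 3.1.2 Gaussian similarities

The entrywise square root of the Gaussian similarity matrix of bandwidth $\sigma$ is the one of bandwidth $2\sigma$. By Theorem 4(b), one product at bandwidth $2\sigma$ is enough to cluster at bandwidth $\sigma$. The block $S$ is chosen without looking at the data. Its columns are random signs supported on random subsets of densities $1,\frac12,\frac14,\dots$.

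#### 3.1.3 Where $\log\log n$ comes from

A single round naturally reveals the Laplacian with squared weights $W_{uv}^2$, which exaggerates heavy edges. Rescaling each pair by an estimate of its effective resistance corrects part of this distortion, and each round takes the square root of what remains. The lower bound runs in the opposite direction: at polynomial cost in size, any graph can be hidden for one more round.

#### 3.1.4 Limitations

These results concern access to $W$. The polylogarithmic factors are large, and the decoder solves semidefinite programs. We make no claim of practical speed and report no experiments. The leading constant in Corollary 7 remains open.

## 4 Proofs

### 4.1 Proof of Theorem 4

#### 4.1.1 Preliminaries

By rescaling, assume $\mu=1$. Matrix norms without a subscript are spectral norms. The letter $e=(u,v)$ ranges over ordered pairs of distinct vertices. Let $b_e$ be the vector with $b_e^Tx=x_u-x_v$, and write $\nabla_ex=b_e^Tx$.

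For a nonnegative matrix $A$, not necessarily symmetric, put
$$L_A=\tfrac12\sum_eA_eb_eb_e^T,\qquad\mathcal E_A(x)=x^TL_Ax.$$
This is a Laplacian, it is monotone in the entries of $A$, and $L_W=L$.

We write $B^{\circ2}$ for the entrywise square of $B$. For a rectangle $Q=U\times V$, the matrix $B_Q$ agrees with $B$ on $Q$ and vanishes elsewhere. A product with $B_Q$ or $B_Q^T$ costs one product with $B$ or $B^T$.

We use three standard facts.

- *Median of means.* From $O(\alpha^{-2}\log(1/\beta))$ independent copies of a variable with variance at most $s^2$, its mean can be estimated within $\alpha s$ with probability $1-\beta$.
- *Matrix Hoeffding* [Tro12]. The average of $O(\alpha^{-2}\log(n/\beta))$ independent copies of an $n\times n$ matrix of norm at most $1$ is within $\alpha$ of its mean with probability $1-\beta$.
- *Johnson–Lindenstrauss.* Any $n$ Euclidean points can be mapped into dimension $O(\log n)$ so that each squared distance is multiplied by a factor in $[\frac12,1]$.

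The proof is organized around a data structure that finds the individual pairs carrying much of the energy of a vector.

**Definition 8 (Probe).** For $\psi\in\mathbb R^n$, put $a_e=\frac12A_e(\nabla_e\psi)^2$, so that $\sum_ea_e=\mathcal E_A(\psi)$. An $(\eta,\nu)$-*probe* for $A$ answers the input $\psi$, without further products, with a vector $\tilde a$ and a number $T$. The answer is *correct* if
$$0\le a_e-\tilde a_e\le\min(a_e,T)\ \text{ for all }e,\qquad T\le\eta\,(\mathcal E_A(\psi)+\nu\|\psi\|^2).$$
The probe has *error* $\beta$ if each fixed $\psi$ is answered correctly with probability at least $1-\beta$.

Lemmas 9–12 show that probes for a few random rectangles determine $L_A$. Lemmas 13 and 14 construct the probes.

#### 4.1.2 Intermediate lemmas

The first lemma is a two-dimensional form of the recursive subsampling of Braverman and Ostrovsky [BO13]. It replaces the edge sampling that our model lacks.

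**Lemma 9.** *Let $0<\eta<1$, $h=\lceil\log_2(2n/\sqrt\eta)\rceil$ and $\nu=4^{-h}$. There is a random family of $h^2$ rectangles with the following property. Suppose that for each rectangle $Q$ we have an independently built $(\eta,\nu)$-probe for $A_Q$ that never errs. Given a unit vector $\psi$ and a number $E\ge\max(1,\mathcal E_A(\psi))$, we can compute $\hat a$ such that, for every fixed vector $\phi$,*
$$\mathbb E\Big(\sum_e(\hat a_e-a_e)\phi_e\Big)^2\le\zeta E\sum_ea_e\phi_e^2,\qquad\zeta=4h^4\sqrt\eta.$$

*Proof.* Form a chain $[n]=U_0\supseteq\dots\supseteq U_h$ by keeping each vertex independently with probability $\frac12$ at each step. Form $V_0\supseteq\dots\supseteq V_h$ independently in the same way. The rectangles are $Q_{ij}=U_i\times V_j$ for $0\le i,j<h$. Let $(\tilde a^{ij},T_{ij})$ be the answer of the corresponding probe to $\psi$.

Put
$$\Delta_i(u)=2^i\mathbf 1[u\in U_i]-2^{i+1}\mathbf 1[u\in U_{i+1}],$$
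and define $\Delta'_j(v)$ likewise from the second chain. Let $\mathcal G_{ij}$ be the event $T_{ij}\le\sqrt\eta\,2^{-i-j}E$. Let $\mathcal G$ be the event that all $\mathcal G_{ij}$ hold and $U_h=V_h=\emptyset$. The algorithm can test $\mathcal G$. It returns
$$\hat a_e=\mathbf 1_{\mathcal G}\sum_{i,j<h}\Delta_i(u)\Delta'_j(v)\,\tilde a^{ij}_e,\qquad e=(u,v).$$

We have $\mathbb ET_{ij}\le\eta(2^{-i-j}E+\nu)\le2\eta\,2^{-i-j}E$. By Markov's inequality and the choice of $h$,
$$\Pr[\mathcal G^c]\le(2h^2+1)\sqrt\eta.$$
On $\mathcal G^c$, the squared error is $(\sum a_e\phi_e)^2\le E\sum a_e\phi_e^2$.

On $\mathcal G$, the sums $\sum_i\Delta_i(u)$ and $\sum_j\Delta'_j(v)$ telescope to $1$. Hence $\sum_e(a_e-\hat a_e)\phi_e=\sum_{i,j}X_{ij}$, where
$$X_{ij}=\mathbf 1_{\mathcal G_{ij}}\sum_{e\in Q_{ij}}\Delta_i(u)\Delta'_j(v)(a_e-\tilde a_e^{ij})\phi_e.$$
Condition on $U_i$, $V_j$ and the probe for $Q_{ij}$. The numbers $2^{-i}\Delta_i(u)$ for $u\in U_i$ and $2^{-j}\Delta'_j(v)$ for $v\in V_j$ are independent uniform signs. The terms of $X_{ij}$ are therefore orthogonal. Also $(a_e-\tilde a_e^{ij})^2\le a_eT_{ij}$ on $Q_{ij}$. Thus
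$$\mathbb EX_{ij}^2\le4^{i+j}\sqrt\eta\,2^{-i-j}E\;\mathbb E\sum_{e\in Q_{ij}}a_e\phi_e^2=\sqrt\eta\,E\sum_ea_e\phi_e^2.$$
By Cauchy–Schwarz, the total mean squared error is at most $(h^4+2h^2+1)\sqrt\eta\,E\sum a_e\phi_e^2$. ∎

The estimates for different $\psi$ are highly correlated. We next choose vectors $\psi$ for which this does not matter. Their energy is bounded by an entropy argument of the kind used for random walks in [BDKY15].

**Lemma 10.** *Let $H$ be a known Laplacian, let $s\ge1$, and suppose $L_A\preceq2K$, where $K=H+sI$. Let $J\ge1$ satisfy $2^{J-1}s\ge\|H\|$. From one family of probes as in Lemma 9, we can compute a matrix $\hat L$ such that, for every fixed $x$,*
$$\mathbb E\|K^{-1/2}(\hat L-L_A)x\|^2\le64\,\zeta J(2+\ln n)\,x^TKx.$$

*Proof.* For $t\in\{s,2s,\dots,2^{J-1}s\}$, let $G_t=t(H+tI)^{-1}$. This matrix is symmetric and nonnegative, and its rows sum to one. Fix a vertex $y$. Let $f$ be column $y$ of $G_t$ and put $\psi=\sqrt f$, a unit vector.

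The vector $f$ is positive exactly on the component of $y$ in $H$, and $Hf=t(\mathbf 1_{\{y\}}-f)$. On that component, apply $4(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)(\ln\alpha-\ln\beta)$ to each edge. This gives
$$4\psi^TH\psi\le(\ln f)^THf=t\Big(\ln f_y-\sum_uf_u\ln f_u\Big)\le t\ln n.$$
Consequently $\mathcal E_A(\psi)\le2\psi^TK\psi\le E_t:=t(2+\ln n)$.

Put $\phi_e=(\psi_u+\psi_v)\nabla_ex/\nabla_e\psi$, with $\phi_e=0$ when $\nabla_e\psi=0$. Then
$$(G_tL_Ax)_y=\sum_ea_e\phi_e,\qquad\sum_ea_e\phi_e^2\le\sum_eA_e(f_u+f_v)(\nabla_ex)^2.$$
Apply Lemma 9 to $\psi$ and $E_t$. The estimate $\sum\hat a_e\phi_e$ is a known linear function of $x$. Take it as row $y$ of a matrix $\hat X_t$.

Now sum the error bounds over $y$. Since $G_t$ is stochastic, the factors $f_u+f_v$ add up to $2$. Hence
$$\mathbb E\|(\hat X_t-G_tL_A)x\|^2\le4\zeta\,t(2+\ln n)\,\mathcal E_A(x). \tag{2}$$

It remains to combine the scales. Let $N=\sum_tt^{-1}G_t^2$. For each eigenvalue $\lambda$ of $H$, some scale satisfies $\max(\lambda,s)\le t\le2\max(\lambda,s)$. For that scale, $t/(\lambda+t)^2\ge1/(8(\lambda+s))$. Therefore $N\succeq K^{-1}/8$.

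Put $\hat L=N^{-1}\sum_tt^{-1}G_t\hat X_t$. The block row with blocks $t^{-1/2}N^{-1/2}G_t$ has norm one, so
$$\|K^{-1/2}(\hat L-L_A)x\|^2\le8\|N^{1/2}(\hat L-L_A)x\|^2\le8\sum_tt^{-1}\|(\hat X_t-G_tL_A)x\|^2.$$
Finish with (2) and $L_A\preceq2K$. ∎

Lemma 10 controls $\hat Lx$ for each fixed $x$. It gives no comparable control of $\hat L^Tx$, and the error in spectral norm can be large. Spectral truncation, as in Minsker's mean estimator [Min18], normally needs variance bounds on both sides. Symmetry of the target lets us work with one.

**Lemma 11.** *Let $M\in\mathbb R^{n\times n}$ be symmetric with $\|M\|\le1$, and let $\tau\ge1$. Suppose a random matrix $Z$ satisfies $\mathbb E\|(Z-M)x\|^2\le\tau^{-2}\|x\|^2$ for all $x$. From $O(\tau^4\log^2(n/\beta))$ independent copies of $Z$ we can compute, with probability $1-\beta$, a matrix $\hat M$ with*
$$\|\hat M-M\|\le18(1+\log_2n)/\tau.$$

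*Proof.* The hypothesis gives $\|\mathbb EZ-M\|\le1/\tau$ and $\mathbb E\|Zx\|^2\le4\|x\|^2$. Let $\Pi$ project onto the left singular vectors of $Z$ with singular value above $\tau$, and put $Z'=(I-\Pi)Z$. Then $\|Z'\|\le\tau$ and $\operatorname{tr}\mathbb E\Pi\le4n/\tau^2$.

By matrix Hoeffding, the averages of $O(\tau^4\log(n/\beta))$ copies satisfy
$$\|\bar\Pi-\mathbb E\Pi\|\le\tau^{-2},\qquad\|\bar Z'-\mathbb EZ'\|\le\tau^{-1},$$
except with probability $\beta/(1+\log_2n)$.

Let $P$ project onto the eigenvectors of $\bar\Pi$ with eigenvalue at most $10/\tau^2$. Since $\operatorname{tr}\bar\Pi\le5n/\tau^2$, the rank of $I-P$ is less than $n/2$. For unit vectors $x$ and $y=Py$,
$$|y^T\mathbb E[\Pi Z]x|\le(\mathbb E\|\Pi y\|^2)^{1/2}(\mathbb E\|Zx\|^2)^{1/2}\le2\sqrt{11}/\tau.$$
It follows that $\|P\bar Z'-PM\|\le9/\tau$. By symmetry,
$$M=PM+(I-P)(PM)^T+(I-P)M(I-P).$$
We know the sum of the first two terms within $18/\tau$. The compressions of $M$ and of fresh copies of $Z$ to the range of $I-P$ satisfy the hypotheses in less than half the dimension. Recurse on them. There are at most $1+\log_2n$ levels. ∎

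**Lemma 12.** *Suppose $L_A\preceq\kappa I$. There are parameters $\eta=1/\mathrm{pl}$, $\nu=1/(n^2\mathrm{pl})$ and $\beta=\delta/(n\,\mathrm{pl})$, and a random list of $\mathrm{pl}$ rectangles independent of $A$, with the following property. From independently built $(\eta,\nu)$-probes of error $\beta$ for the matrices $A_Q$, we can compute an $(\varepsilon,1)$-approximation of $L_A$ with probability $1-\delta$.*

*Proof.* Assume first that the probes never err. We maintain an $(\varepsilon,s)$-approximation $H$. Initially $H=0$ and $s$ is the least power of two that is at least $\kappa/\varepsilon$. Each stage halves $s$, using fresh rectangles and probes, until $s=1$.

At the start of a stage, $K=H+sI$ satisfies
$$L_A\preceq2K,\qquad K\preceq3\big(L_A+\tfrac s2I\big).$$
Lemma 10 applies with $J=O(\log\kappa)$. Put
$$M=\tfrac12K^{-1/2}L_AK^{-1/2},\qquad Z=\tfrac12K^{-1/2}\hat LK^{-1/2}.$$
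Set $\tau=324(1+\log_2n)/\varepsilon$. Choose $\eta=1/\mathrm{pl}$ so small that $16\zeta J(2+\ln n)\le\tau^{-2}$. Independent families of probes give independent copies of $Z$, so Lemma 11 yields $\|\hat M-M\|\le\varepsilon/18$.

Find a Laplacian $H'$ such that
$$\|\tfrac12K^{-1/2}H'K^{-1/2}-\hat M\|\le\varepsilon/9.$$
This is a semidefinite program in the edge weights, and $L_A$ satisfies the constraint with slack. Any solution has
$$\pm(H'-L_A)\preceq\tfrac\varepsilon3K\preceq\varepsilon\big(L_A+\tfrac s2I\big),$$
which completes the stage. There are $O(\log(\kappa/\varepsilon))$ stages. We divide a failure probability of $\delta/2$ among them.

For probes that can err, compare with the run in which each incorrect answer is replaced by the exact answer, with $T=0$. There are $n\,\mathrm{pl}$ calls. The vectors submitted in a stage depend only on earlier stages, so they are independent of the probes that receive them. The two runs therefore agree with probability at least $1-\delta/2$. ∎

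We turn to constructing probes. The next lemma applies random-sign sketching [AMS99] to a commutator.

**Lemma 13.** *Let $B$ be any real $n\times n$ matrix. One round of $O(\eta^{-2}\log(n/\beta))$ products with $B$ and $B^T$ gives an $(\eta,0)$-probe of error $\beta$ for $B^{\circ2}$.*

*Proof.* For independent pairs of uniform sign vectors $z,z'$, store $Bz'$ and $B^Tz$. Given $\psi$, let $\Psi=\operatorname{diag}(\psi)$ and $F=\Psi B-B\Psi$. Then $a_e=F_e^2/2$. We can evaluate
$$z^TFz'=(\Psi z)^T(Bz')-(B^Tz)^T(\Psi z').$$

The variable $z_uz'_v\,z^TFz'$ has mean $F_{uv}$ and variance at most $\|F\|_F^2$. The variable $(z^TFz')^2$ has mean $\|F\|_F^2$ and second moment at most $9\|F\|_F^4$.

Put $\alpha=\eta/16$. With probability $1-\beta$, median of means gives $\tilde F$ and $\Phi$ with
$$|\tilde F_e-F_e|\le\alpha\|F\|_F\ \text{ for all }e,\qquad\|F\|_F\le\Phi\le2\|F\|_F.$$
Return $\tilde a_e=\frac12(|\tilde F_e|-\alpha\Phi)_+^2$ and $T=2\alpha\Phi^2$. Then $0\le\tilde a_e\le a_e$ and $a_e-\tilde a_e\le2\alpha\Phi|F_e|\le T$. Finally, $T\le8\alpha\|F\|_F^2=\eta\sum_ea_e$. ∎

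Since $(B_Q)^{\circ2}=(B^{\circ2})_Q$, Lemmas 12 and 13 together approximate $L_{B^{\circ2}}$ in one round, for every real $B$. We use this as a subroutine to build probes for unsquared weights. The iteration resembles the one for Lewis weights in [CP15].

**Lemma 14.** *Let $A$ be nonnegative with $L_A\preceq\kappa I$, and let $\eta,\nu,\beta\in(0,1)$. An $(\eta,\nu)$-probe of error $\beta$ for $A$ can be built in $r$ rounds of products with $A$ and $A^T$. The number of columns is*
$$(4\kappa/\nu)^{4/2^r}\operatorname{poly}\big(r,\ \eta^{-1},\ \log(n\kappa/(\nu\beta))\big).$$

*Proof.* We maintain a known positive definite matrix $K$ and a number $\theta$ such that
$$K\preceq L_A+\nu I,\qquad A_eR_e\le\theta\ \text{ for all }e,\quad\text{where }R_e=b_e^TK^{-1}b_e. \tag{3}$$
Since $A_e\le2\kappa$, we may start with $K=\nu I$ and $\theta=\theta_0=4\kappa/\nu$.

*One round.* By Johnson–Lindenstrauss, choose vectors $z^1,\dots,z^d$, with $d=O(\log n)$, such that $\rho_e=\sum_l(\nabla_ez^l)^2$ lies in $[R_e/2,R_e]$. Put
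$$B_l=\theta^{-1/2}\big(\operatorname{diag}(z^l)A-A\operatorname{diag}(z^l)\big),\qquad A'=\sum_lB_l^{\circ2}.$$
Then $A'_e=A_e^2\rho_e/\theta\le A_e$. A product with $B_l$ or $B_l^T$ costs two simultaneous products with $A$ or $A^T$.

In one round, compute a $(\frac12,\nu/d)$-approximation $H_l$ of each $L_{B_l^{\circ2}}$. The matrix $K'=\frac23(\sum_lH_l+\nu I)$ satisfies
$$\tfrac13(L_{A'}+\nu I)\preceq K'\preceq L_{A'}+\nu I\preceq L_A+\nu I.$$

Let $K^+=(K+K')/2$ and $R_e^+=b_e^T(K^+)^{-1}b_e$. If $A_e>0$, then $K'\succeq\frac16A'_eb_eb_e^T$ gives $b_e^T(K')^{-1}b_e\le6/A'_e$. Hence
$$A_eR_e^+\le2\min\Big(A_eR_e,\ \frac{12\theta}{A_eR_e}\Big)\le7\sqrt\theta.$$
Thus (3) holds for $K^+$ and $7\sqrt\theta$. Each round takes the square root of $\theta/49$. At the start of round $r$, therefore,
$$\theta\le49\,\theta_0^{2/2^r}. \tag{4}$$

*The last round.* Perform the same step. In parallel, use Lemma 13 with fresh randomness to build $(\eta',0)$-probes for the matrices $B_l^{\circ2}$, where $\eta'=\eta^2/(48\theta)$. Adding their answers gives an $(\eta',0)$-probe for $A'$.

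For each $e$, submit $\chi=(K^+)^{-1}b_e$ to this probe. We have $\nabla_e\chi=R_e^+$ and $\mathcal E_{A'}(\chi)\le6R_e^+$. So we obtain a nonnegative underestimate of $A'_e$ with error at most $12\eta'/R_e^+$.

Now $A_e^2=\theta A'_e/\rho_e$ and $\rho_e\ge R_e^+/4$. This gives an underestimate of $A_e^2$ with error at most $(\eta/R_e^+)^2$. Its square root $\tilde A_e$ satisfies
$$0\le A_e-\tilde A_e\le\eta/R_e^+.$$

*The probe.* Given $\psi$, return $\tilde a_e=\frac12\tilde A_e(\nabla_e\psi)^2$ and $T=\eta\,\psi^TK^+\psi$. This answer is correct because $(\nabla_e\psi)^2\le R_e^+\,\psi^TK^+\psi$ and $K^+\preceq L_A+\nu I$.

Divide the failure probability $\beta$ among the $O(rd+n^2d)$ randomized calls. The last probes use $O(d\,\theta^2\eta^{-4}\log(nr/\beta))$ columns. Together with (4), this gives the stated bound. ∎

#### 4.1.3 Concluding the proof of Theorem 4

Draw the rectangles of Lemma 12 for $A=W$.

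For part (b), build their probes by Lemma 13, with $B=(\sqrt{W_{uv}})_{u,v}$ restricted to each rectangle. All products are requested at once.

For part (a), we may assume $r\le\lceil\log_2\log_2(n\kappa)\rceil$. Build the probes by Lemma 14, all in parallel. Since $4\kappa/\nu\le(n\kappa)^2\mathrm{pl}$, the total number of columns is $(n\kappa)^{8/2^r}\mathrm{pl}$.

In both cases, the stages of Lemma 12 consult only the stored probes and need no further rounds. ∎

### 4.2 Proof of Theorem 5

Let $\alpha=c\,\varepsilon g$ for a small absolute constant $c$. Since $L\preceq2d_+I$, Theorem 4 provides an $(\alpha,\lambda_*d_-)$-approximation $H$. Let $\hat D$ be its diagonal, and let $\tilde Y$ hold the bottom $k$ eigenvectors of $\hat D^{-1/2}H\hat D^{-1/2}$.

Write $\lambda=\lambda_{k+1}$. From $\pm(H-L)\preceq\alpha(L+\lambda_*D)$ we get
$$\pm(\hat D-D)\preceq2\alpha D,\qquad\pm\big((H+\lambda\hat D)-(L+\lambda D)\big)\preceq3\alpha(L+\lambda D).$$
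Consider the matrices
$$P=\lambda D^{1/2}(L+\lambda D)^{-1}D^{1/2},\qquad\hat P=\lambda\hat D^{1/2}(H+\lambda\hat D)^{-1}\hat D^{1/2}.$$
As $\|P\|\le1$, the preceding bounds imply $\|P-\hat P\|=O(\alpha)$.

The top $k$ eigenvectors of $P$ and $\hat P$ are $Y$ and $\tilde Y$. The gap after the $k$th eigenvalue of $P$ is
$$\frac{\lambda}{\lambda_k+\lambda}-\frac12\ge\frac g6.$$
The Davis–Kahan theorem bounds the distance between the two projectors by $2\|P-\hat P\|$ divided by this gap. That is at most $\varepsilon$ when $c$ is small.

By (1), every partition $X$ now satisfies
$$\Big|\sqrt{\operatorname{cost}_Y(X)}-\sqrt{\operatorname{cost}_{\tilde Y}(X)}\Big|\le\|(YY^T-\tilde Y\tilde Y^T)X\|_F\le\varepsilon\sqrt k.$$
As in [BGK15], apply this once to the returned partition and once to an optimal partition for $Y$. ∎

### 4.3 Proof of Theorem 6

We hide one bit under $r$ layers and show, by round elimination [MNSW98], that each layer costs a round. We then make the bit determine the clustering.

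#### 4.3.1 The construction

Let $N_0=c_0rq\Gamma$, where $c_0\ge256$ is a large even constant, and let $N_{j+1}=N_j^{70}$. For a bit $\xi$, we define random graphs $\mathcal W_j(\xi)$ with four *terminals* labeled $1,2,3,4$. The graph $\mathcal W_j(\xi)$ has at most $N_j$ vertices, and its nonzero weights lie in $[1,N_j]$.

The graph $\mathcal W_0(\xi)$ consists of the terminals and two unit edges. These are $\{1,2\},\{3,4\}$ if $\xi=0$, and $\{1,3\},\{2,4\}$ if $\xi=1$. We call the two terminals of each edge *paired*.

To obtain $\mathcal W_{j+1}(\xi)$, start from $\mathcal W_j(\xi)$, called the *inner* graph. Put
$$N=N_j,\qquad\ell=N^{28},\qquad m=N^4,\qquad\omega=N^{17}.$$

1. For every two inner vertices $u,v$, add a *tube* of $\ell$ blocks, each with $m$ new vertices. Join $u$ to the first block, each block to the next, and the last block to $v$, by complete bipartite graphs.
2. Draw the tube weights independently from the density $(2/\omega)\sin^2(\pi x/\omega)$ on $[\omega,2\omega]$.
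3. There are now at most $N^{34}$ vertices. Place them in the positions $5,\dots,N^{70}$ by a uniformly random injection.
4. Use positions $1,\dots,4$ as the new terminals. Join each to the corresponding inner terminal by a unit edge. Join every unused position to terminal $1$ by a unit edge.

For $j\ge1$, the graph $\mathcal W_j(\xi)$ is connected and has exactly $N_j$ vertices. It has two further properties.

- **(P1)** Paired terminals are joined by a path of $2j+1$ unit edges.
- **(P2)** Some $f$ with values in $[0,1]$ equals $1$ on the pair containing terminal $1$, equals $0$ on the other pair, and has energy at most $\sum_{i<j}1/N_i\le2/N_0$.

To prove (P2), extend $f$ linearly along each tube and keep it constant across the new unit edges. Each tube adds energy at most $2\omega m^2/\ell=2/N^3$, and there are at most $N^2/2$ tubes.

#### 4.3.2 Intermediate lemmas

Write the weight matrix of $\mathcal W_{j+1}(\xi)$ as $W_{\rm in}+W_{\rm out}$, where $W_{\rm in}$ contains the inner edges. Given the placement, $W_{\rm out}$ is independent of $W_{\rm in}$.

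**Lemma 15.** *Fix a matrix $S$ with at most $q$ columns. With probability at least $1-6/N$ over the placement, the following holds for every possible inner graph. The laws of $(W_{\rm in}+W_{\rm out})S$ and $W_{\rm out}S$, over the tube weights, are within total variation distance $\pi/N$.*

*Proof.* Let $s_x^T$ be the row of $S$ at the position of vertex $x$. Say that a set $\mathcal B$ *represents* $u$ if $s_u=\sum_{x\in\mathcal B}\alpha_xs_x$ for some $\alpha$ with $\|\alpha\|\le1$. We first show that, with probability $1-6/N$, every block represents every inner vertex.

Independent uniform positions collide with probability at most $1/N$. At that cost, we may treat the rows $s_x$ as independent and identically distributed. We use a symmetry argument for leverage scores, as in [CLM+15].

Stack $s_u^T$ and $N^3$ other rows into a matrix, and let $\Pi$ project onto its column space. By symmetry, $\mathbb E\Pi_{uu}\le q/N^3\le N^{-2}$. If $\Pi_{uu}\le\frac12$, then
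$$s_u=\sum_{x\ne u}\frac{\Pi_{ux}}{1-\Pi_{uu}}s_x,$$
and the coefficients have squared norm $\Pi_{uu}/(1-\Pi_{uu})\le1$. So $N^3$ random rows fail to represent $u$ with probability at most $2/N^2$.

Call $u$ *bad* if this probability, conditional on $s_u$, exceeds $\frac12$. By Markov's inequality, some inner vertex is bad with probability at most $4/N$.

A block consists of $N$ independent groups of $N^3$ rows. It therefore fails to represent a given vertex that is not bad with probability at most $2^{-N}$. There are at most $N^{31}$ choices of a block and an inner vertex, and $N^{31}2^{-N}\le1/N$. This proves the claim about blocks.

Fix a placement for which the claim holds, and consider the tube from $u$ to $v$. Let $\alpha_0$ and $\alpha_{\ell+1}$ be the coordinate vectors of $u$ and $v$. For $1\le i\le\ell$, choose $\alpha_i$ supported on block $i$, with norm at most one, so that
$$S^T\alpha_i=\begin{cases}s_u,&i\text{ even},\\ s_v,&i\text{ odd}.\end{cases}$$
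Since $\ell$ is even, this also holds for $i=0$ and $i=\ell+1$. The symmetric matrix
$$\Delta^{uv}=\sum_{i=0}^{\ell}(-1)^i(\alpha_i\alpha_{i+1}^T+\alpha_{i+1}\alpha_i^T)$$
is supported on the tube edges. In $\Delta^{uv}S$, each interior $\alpha_i$ is multiplied by $(-1)^i(\alpha_{i+1}-\alpha_{i-1})^TS=0$. Hence
$$\Delta^{uv}S=\alpha_0s_v^T+\alpha_{\ell+1}s_u^T.$$
This is exactly the contribution of a unit edge $\{u,v\}$ to the product with $S$.

It follows that $\Delta=\sum_{\{u,v\}}(W_{\rm in})_{uv}\Delta^{uv}$ satisfies $\Delta S=W_{\rm in}S$. As a vector indexed by tube edges, $\Delta$ has squared norm at most $\frac12N^2\cdot N^2(\ell+1)\le N^{32}$.

Finally, the square root of the density in step 2 is absolutely continuous, and its derivative has $L^2$ norm $\pi/\omega$. A shift by $t$ thus moves it by at most $\pi|t|/\omega$ in $L^2$. Squared distances between root densities are subadditive under products, and total variation is at most the distance between root densities. So $W_{\rm out}+\Delta$ and $W_{\rm out}$ are within total variation distance $\pi N^{16}/\omega=\pi/N$. Multiplying by $S$ cannot increase this distance. ∎

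**Lemma 16.** *Let $\xi$ be uniform. An algorithm with $r$ rounds and $q$ columns guesses $\xi$ from $\mathcal W_r(\xi)$ with probability at most $\frac12+20/N_0$.*

*Proof.* Take an algorithm with $j+1$ rounds for $\mathcal W_{j+1}$. By averaging, assume it is deterministic, with first block $S_1$. We simulate it using $j$ rounds of products with the inner graph $\mathcal W_j$.

Draw a placement. Draw $O$ from the law of $W_{\rm out}S_1$ given that placement, and present $O$ as the first answer. If $j=0$, return the algorithm's guess.

Otherwise, the algorithm requests a second block $S_2$. In one round, obtain both $W_{\rm in}S_1$ and $W_{\rm in}S_2$. Then draw $W_{\rm out}$ from its conditional law given the placement and
$$W_{\rm out}S_1=O-W_{\rm in}S_1.$$
Use an arbitrary law where this one is undefined. The second answer is now known, and each later round needs one round with the inner graph. In total we use $j$ rounds and at most $q$ columns.

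If $O$ were drawn from the true law of the first answer, given the placement and the inner graph, this simulation would be exact. By Lemma 15, the success probability drops by at most $(6+\pi)/N_j\le10/N_j$.

With zero rounds, the success probability is $\frac12$. Summing the losses proves the lemma. ∎

#### 4.3.3 Concluding the proof of Theorem 6

Now let $N=N_r$. Since $N_0\le(q\Gamma)^{O(r)}$, a large enough $C$ ensures $n\ge N^4$. Put
$$M=(n-N+4)/4\ge N^3,\qquad V=M(M-1).$$
Take $\mathcal W_r(\xi)$ with $\xi$ uniform. Extend each terminal to a unit-weight clique of size $M$ by adding new vertices at fixed positions. The result has $n$ vertices and degrees in $[1,n]$. The added edges are known in advance, so Lemma 16 still applies. Write $\mathcal E$ for the energy in this graph.

*The second eigenvalue.* Extend the function $f$ of (P2) so that it is constant on each clique. For every constant $c$, we have $\sum_ud_u(f_u-c)^2\ge V$. Therefore
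$$\lambda_2\le\frac2{N_0V}.$$

*The third eigenvalue.* Let $x$ vanish at terminals $1$ and $4$, which are never paired. By (P1) and Cauchy–Schwarz along a path, $x_u^2\le(2r+2)\mathcal E(x)$ on the cliques. By connectivity, $x_u^2\le N\mathcal E(x)$ on $\mathcal W_r$.

The clique edges contribute total degree $4V$, and the other edges contribute at most $N^3$. Hence
$$\sum_ud_ux_u^2\le\big(4V(2r+2)+N^4\big)\mathcal E(x)\le17rV\,\mathcal E(x).$$
Courant–Fischer gives $\lambda_3\ge1/(17rV)\ge n^{-3}$. Thus $\lambda_3/\lambda_2\ge N_0/(34r)\ge\Gamma$.

*A good clustering.* Let $X_\xi$ be the partition with the following two parts. One is the union of the two cliques on which $f=0$, and the other is everything else.

The vectors $D^{1/2}f/\sqrt{2V}$ and $D^{1/2}(\mathbf 1-f)/\sqrt{2V}$ each have squared distance at most
$$\frac{\mathcal E(f)}{2V\lambda_3}\le\frac{17r}{N_0}$$
from the range of $Y$. On nonterminal clique vertices, their entries are $1/\sqrt{2M}$ or $0$. Their remaining entries have total square at most $(N^3+4M)/(2V)$. So they are within $O(\sqrt{N/M})$ of the two columns of $X_\xi$.

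By (1), $\operatorname{cost}_Y(X_\xi)=O(r/N_0)$. For large $c_0$, this is at most $\min(1/\Gamma,10^{-4})$. In particular, $F_{\rm opt}\le1/\Gamma$.

*Reading off the bit.* By (1), the square root of the cost is the metric
$$\operatorname{dist}(X,Y)=\|XX^T-YY^T\|_F/\sqrt2.$$
All four entries of $X_0^TX_1$ equal $\frac12+O(N/M)$, so $\operatorname{dist}(X_0,X_1)\ge0.99$.

A partition of cost at most $1/5$ is within $\sqrt{1/5}+0.01<0.46$ of $X_\xi$. It is therefore closer to $X_\xi$ than to $X_{1-\xi}$. Both partitions are known in advance, so such an output reveals $\xi$. By Lemma 16, this happens with probability at most $\frac12+20/N_0\le0.6$. ∎
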